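# A Short Convergence Proof for a Safeguarded Smoothing Newton Method for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li proposed a smoothing Newton method for the nonlinear complementarity problem and stated that it converges globally and superlinearly. We show by one-dimensional examples that their two convergence theorems are false as printed. We add two computable safeguards, neither of which can be dropped, and give a short proof of all the stated conclusions for the safeguarded method under the original hypotheses. If a certain level set of the residual is bounded and the smoothed Jacobians are nonsingular on it, the residual tends to zero. If also the limiting Jacobians have uniformly bounded inverses near an accumulation point, the convergence is superlinear. It is then quadratic for a locally Lipschitz derivative and finite for a linear problem.

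**Key words.** nonlinear complementarity problem, smoothing Newton method, global convergence, finite termination

## 1 Introduction

Let $F:R^n\to R^n$ be continuously differentiable. The nonlinear complementarity problem NCP(F) asks for a vector $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$. Its solutions are the zeros of

$$H(x)=\min\{x,F(x)\},$$

where the minimum is taken componentwise. A smoothing Newton method computes its directions from the Jacobian of a smooth approximation $G(\cdot,\epsilon)$ of $H$ and drives $\epsilon$ to zero.

Chen, Qi and Sun [1] proved global and superlinear convergence for such a method, and Kanzow and Pieper [5] adapted it to general complementarity problems. Chen and Ye [2] combined it with a nonsmooth Newton step and obtained finite termination for affine problems. These analyses rest on an estimate of the form

$$\|G(x,\epsilon)-H(x)\|\le\mu\epsilon\quad\text{for all }x\in R^n,\ \epsilon>0. \tag{1.1}$$

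Li and Li [7] used the scheme of [2] with an arctangent smoothing function, which they attribute to Li, Wu and Zhang. Their main result, Theorem 3.5, asserts superlinear, quadratic and finite convergence. It depends on their global convergence result, Theorem 3.3, for whose proof they refer to [2]. However, their function does not satisfy (1.1), and **both theorems are false as printed**. Under the stated hypotheses, the line search can fail, and the iterates can return forever to a point that is not a solution.

In this paper we keep the smoothing function, the hypotheses and the conclusions of [7], and add two safeguards to the algorithm. The safeguards never act when (1.1) holds, so the proof also covers the unmodified algorithm in that classical setting.

The proof is simpler than the route through [1, 2, 7] in two respects.

- One continuity lemma shows both that the line search ends and that the method cannot stall. There is no separate analysis of step sizes tending to zero.
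- One identity gives all three local rates. It replaces the use of generalized Jacobians, semismoothness and Jacobian consistency, as well as the separate case analysis for linear problems.

Only elementary calculus is needed, and no result is quoted.

The ingredients have precedents. The descent estimate and the bound on the residual in terms of $\beta_k$ come from [1, 2]. Arguing from a decrease that is uniform near a point is classical; see Polak [8]. The local identity expresses the active-piece idea of Kojima and Shindo [6], and for finite termination see Fischer and Kanzow [3]. Harder, Mehlitz and Wachsmuth [4] also exploit the exact linearization of the minimum and treat the three rates together. The residual estimate in Lemma 3.3 is of the kind proved by Qi [9].

Section 2 records two properties of the smoothing function. Section 3 states the method and proves its convergence. Section 4, which the proof does not use, gives the counterexamples and a partial result for the original method.

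## 2 Properties of the Smoothing Function

Throughout, $\|\cdot\|$ is the Euclidean norm. For $\epsilon>0$, the smoothing function of [7] is

$$G_i(x,\epsilon)=\tfrac12\big(x_i+F_i(x)-\psi_\epsilon(x_i-F_i(x))\big),\qquad \psi_\epsilon(t)=\frac2\pi\int_0^t\arctan\frac s\epsilon\,ds.$$

We write $E(x,\epsilon)=G(x,\epsilon)-H(x)$ for its error. Then $E_i(x,\epsilon)=e_\epsilon(|x_i-F_i(x)|)$, where $e_\epsilon(t)=\frac12(t-\psi_\epsilon(t))$ for $t\ge0$.

**Proposition 2.1** *For $t\ge0$ and $\epsilon>0$,*

$$0\le e_\epsilon(t)-\frac{\epsilon}{2\pi}\ln\Big(1+\frac{t^2}{\epsilon^2}\Big)\le\frac\epsilon\pi. \tag{2.1}$$

*In particular, $E(x,\epsilon)=O(\epsilon\ln(1/\epsilon))$ as $\epsilon\downarrow0$, uniformly for $x$ in a bounded set.*

**Proof** For $t>0$, integration by parts shows that the middle expression equals $\frac t\pi\arctan\frac\epsilon t$, which lies in $[0,\epsilon/\pi]$. For $t=0$ it vanishes. □

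By (2.1), $e_\epsilon(t)/\epsilon$ tends to infinity with $t/\epsilon$. Hence (1.1) fails, and so does Proposition 2.2(ii) of [7].

Differentiation gives

$$G'_x(x,\epsilon)=\Lambda_\epsilon+(I-\Lambda_\epsilon)F'(x),\qquad \Lambda_\epsilon=\operatorname{diag}\Big(\frac12-\frac1\pi\arctan\frac{x_i-F_i(x)}{\epsilon}\Big). \tag{2.2}$$

As $\epsilon\downarrow0$, this matrix tends to

$$G^0(x)=\Lambda(x)+(I-\Lambda(x))F'(x), \tag{2.3}$$

where $\Lambda(x)$ is diagonal, with $i$th entry $1$, $\frac12$ or $0$ according as $x_i<F_i(x)$, $x_i=F_i(x)$ or $x_i>F_i(x)$.

**Proposition 2.2** *If $H(x^*)=0$, then for all $x$ near $x^*$,*

$$H(x)+G^0(x)(x^*-x)=(I-\Lambda(x))\big[F(x)+F'(x)(x^*-x)-F(x^*)\big]. \tag{2.4}$$

**Proof** Write $\Lambda=\Lambda(x)$. Since $H(x)=\Lambda x+(I-\Lambda)F(x)$, the two sides differ by $\Lambda x^*+(I-\Lambda)F(x^*)$. If $x_i^*=F_i(x^*)$, both numbers are zero, and so is the $i$th component of this vector. Otherwise $\Lambda_{ii}(x)=\Lambda_{ii}(x^*)$ for $x$ near $x^*$, and that component is $H_i(x^*)=0$. □

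## 3 A Safeguarded Smoothing Newton Method for NCP(F)

Put $\theta(x)=\frac12\|H(x)\|^2$ and $\theta_\epsilon(x)=\frac12\|G(x,\epsilon)\|^2$. We first recall the method of [7]. That paper does not say what to do if the system in Step 1 is unsolvable, and we then pass to Step 2.

**Algorithm 1**

**Step 0** Choose $\rho,\alpha,\eta\in(0,1)$, $\sigma\in(0,\frac12(1-\alpha))$ and $x^0$ with $\beta_0=\|H(x^0)\|>0$. Take $\mu>0$ such that $\epsilon^0=\alpha\beta_0/(2\mu)$ satisfies $\|E(x^0,\epsilon^0)\|\le\mu\epsilon^0$. Set $k=0$.

**Step 1** Compute a solution $\hat d^k$ of $H(x^k)+G^0(x^k)d=0$, if there is one. If $\|H(x^k+\hat d^k)\|\le\eta\beta_k$, put $x^{k+1}=x^k+\hat d^k$ and go to Step 3. In all other cases go to Step 2.

**Step 2** Put $d^k=-G'_x(x^k,\epsilon^k)^{-1}H(x^k)$ and $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\rho,\rho^2,\dots\}$ with

$$\theta_{\epsilon^k}(x^k+td^k)-\theta_{\epsilon^k}(x^k)\le-2\sigma t\,\theta(x^k). \tag{3.1}$$

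**Step 3** Stop if $H(x^{k+1})=0$. If

$$\|H(x^{k+1})\|\le\max\{\eta\beta_k,\ \alpha^{-1}\|E(x^{k+1},\epsilon^k)\|\}, \tag{3.2}$$

put $\beta_{k+1}=\|H(x^{k+1})\|$ and $\epsilon^{k+1}=\min\{\alpha\beta_{k+1}/(2\mu),\ \epsilon^k/2\}$. Otherwise keep both parameters. Increase $k$ by one and return to Step 1.

The hypotheses of [7] are the following.

**Assumption 1.** The set $\Omega=\{x:\|H(x)\|\le(1+\alpha)\beta_0\}$ is bounded.

**Assumption 2.** $G'_x(x,\epsilon)$ is nonsingular for all $x\in\Omega$ and $\epsilon>0$.

We divide the iterations into *stages*. The first stage starts at $x^0$, and a new one starts at each iterate that satisfies (3.2). A step accepted in Step 1 always ends the current stage.

**Algorithm 2** Run Algorithm 1 with two safeguards in Step 2.

**(A)** The line search requires $x^k+td^k\in\Omega$ in addition to (3.1).

**(B)** Check the inequality

$$\|E(x,\epsilon^k)\|\le\tfrac\alpha2\beta_k \tag{3.3}$$

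at $x=x^k$ on entering Step 2 and at $x=x^{k+1}$ on leaving it. If a check fails, restart the current stage from its first point with the smoothing parameter halved, discarding its later iterates.

**Remark** Both safeguards use only values of $H$ and $G$ at points the method already visits. We write $\{x^k\}$ for the iterates that are not discarded. If the method stops, we regard this sequence as constant from then on.

**Lemma 3.1** *Suppose that Assumption 2 holds. Fix $\epsilon>0$ and put $d(x)=-G'_x(x,\epsilon)^{-1}H(x)$. Let $\bar x\in\Omega$ satisfy $H(\bar x)\ne0$ and $\|E(\bar x,\epsilon)\|\le\alpha\|H(\bar x)\|$. Then there is one step size $t=\rho^m$ such that, for all $x$ near $\bar x$,*

$$\theta_\epsilon(x+td(x))-\theta_\epsilon(x)<-2\sigma t\,\theta(x).$$

*If $\|H(\bar x)\|<(1+\alpha)\beta_0$, we can also require $\|H(x+td(x))\|<(1+\alpha)\beta_0$ for these $x$.*

**Proof** At $\bar x$ we have

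$$\nabla\theta_\epsilon^Td=-(H+E)^TH\le-2(1-\alpha)\theta<-2\sigma\theta.$$

So the required inequalities hold at $x=\bar x$ when $m$ is large. Fix such an $m$. The inequalities are strict and $d$ is continuous near $\bar x$, so they persist near $\bar x$. □

The next theorem is the corrected form of Theorem 3.3 of [7].

**Theorem 3.2** *Suppose that Assumptions 1 and 2 hold. Then Algorithm 2 is well defined, and each stage ends after finitely many iterations and restarts. The iterates remain in $\Omega$ and satisfy*

$$\|H(x^k)\|\le(1+\alpha)\beta_k,\qquad \lim_{k\to\infty}H(x^k)=0.$$

*In particular, every accumulation point solves NCP(F).*

**Proof** Consider a stage starting at a point $z$ with $\beta=\|H(z)\|\in(0,\beta_0]$. First follow it up to its next restart or its end, so that $\epsilon$ is fixed.

Each smoothing step strictly decreases $\|G(\cdot,\epsilon)\|$. Hence every point $x$ produced by Step 2 that passes (3.3) satisfies

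$$\|H(x)\|\le\|G(x,\epsilon)\|+\tfrac\alpha2\beta<\|G(z,\epsilon)\|+\tfrac\alpha2\beta\le(1+\alpha)\beta. \tag{3.4}$$

Moreover, every point $x$ at which a line search begins satisfies

$$\|H(x)\|\ge\eta\beta,\qquad\|E(x,\epsilon)\|\le\alpha\|H(x)\|. \tag{3.5}$$

This holds at $z$ by (3.3), and at later points because (3.2) has failed. By Lemma 3.1, every line search ends.

Suppose that the iterations continue forever with this $\epsilon$. They have an accumulation point $\bar x$ in the compact set $\Omega$. Since $\|G(\bar x,\epsilon)\|<\|G(z,\epsilon)\|$, the point $\bar x$ also satisfies (3.4) and (3.5). Lemma 3.1 then gives an $m$ such that $t_k\ge\rho^m$ for infinitely many $k$. Each such step lowers $\theta_\epsilon$ by at least $\sigma\rho^m\eta^2\beta^2$. This is impossible, because $\theta_\epsilon$ is nonnegative and no step increases it.

By (A), the check (3.3) is made only at points of $\Omega$, where $E(\cdot,\epsilon)\to0$ uniformly by Proposition 2.1. So there are only finitely many restarts, and the stage ends. By the test in Step 1, or by (3.2) and (3.3), it ends at a point with residual at most $\max\{\eta,\frac12\}\beta$.

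By induction, all stages are well defined, and $\beta_k$ decreases geometrically from stage to stage until the method stops, if it does. Together with (3.4), this proves the theorem. □

For the local result we use the regularity condition of [7] at a point $x^*$:

$$G^0(x)\text{ is nonsingular and }\|G^0(x)^{-1}\|\le\tau\text{ for all }x\text{ in an open ball about }x^*. \tag{3.6}$$

In this ball, the trial point of Step 1 is $N(x)=x-G^0(x)^{-1}H(x)$.

**Lemma 3.3** *Let $H(x^*)=0$ and let (3.6) hold. Then, as $x\to x^*$,*

$$\|N(x)-x^*\|=o(\|x-x^*\|),\qquad\|H(N(x))\|=o(\|H(x)\|).$$

*If $F'$ is Lipschitz near $x^*$, the right-hand sides improve to $O(\|x-x^*\|^2)$ and $O(\|H(x)\|^2)$. If $F$ is affine, then $N(x)=x^*$ for all $x$ near $x^*$.*

**Proof** The left-hand side of (2.4) is $G^0(x)(x^*-N(x))$. Hence

$$\|N(x)-x^*\|\le\tau\|F(x)+F'(x)(x^*-x)-F(x^*)\|.$$

In the three cases, this Taylor remainder is $o(\|x-x^*\|)$, $O(\|x-x^*\|^2)$ and zero, respectively. Near $x^*$ it follows that

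$$\|x-x^*\|\le\|x-N(x)\|+\|N(x)-x^*\|\le\tau\|H(x)\|+\tfrac12\|x-x^*\|,$$

so $\|x-x^*\|\le2\tau\|H(x)\|$. Since $H$ is locally Lipschitz, $\|H(N(x))\|=O(\|N(x)-x^*\|)$, and the residual estimates follow. □

We can now prove the corrected form of Theorem 3.5 of [7].

**Theorem 3.4** *Suppose that Assumptions 1 and 2 hold, and that (3.6) holds at an accumulation point $x^*$ of the sequence generated by Algorithm 2. Then $x^*$ solves NCP(F), and $x^k\to x^*$ superlinearly. The convergence is quadratic if $F'$ is Lipschitz near $x^*$, and finite if $F$ is affine.*

**Proof** We may assume that the method does not stop. By Theorem 3.2, $H(x^*)=0$. By Lemma 3.3, there is a ball $B$ about $x^*$ on which

$$\|N(x)-x^*\|\le\tfrac12\|x-x^*\|,\qquad\|H(N(x))\|\le\frac{\eta}{1+\alpha}\|H(x)\|.$$

Some iterate $x^k$ lies in $B$. Since $\|H(x^k)\|\le(1+\alpha)\beta_k$, Step 1 accepts $x^{k+1}=N(x^k)$, which again lies in $B$. Thus all later steps are Newton steps and $x^k\to x^*$. Lemma 3.3 gives the three assertions. □

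**Remark** The proofs use only (2.3) and the facts that $G(\cdot,\epsilon)$ is continuously differentiable and tends to $H$ uniformly on $\Omega$. The entry $\frac12$ of $\Lambda(x)$ may be replaced by any number in $[0,1]$.

Suppose that such a $G$ satisfies (1.1) with the $\mu$ of Step 0. Then (3.3) holds everywhere, because $\mu\epsilon^k\le\frac\alpha2\beta_k$. By (3.4), every trial point satisfying (3.1) lies in $\Omega$. So the safeguards never act, and Theorems 3.2 and 3.4 hold for Algorithm 1 itself. For example, this applies with $\mu\ge\sqrt n/\pi$ if $\psi_\epsilon(t)$ is replaced by $\frac2\pi t\arctan(t/\epsilon)$, the second function considered in Section 2 of [7].

## 4 The Method without Safeguards

We return to the function $G$ of Section 2. In both examples we take

$$n=1,\quad\alpha=\tfrac12,\quad\eta=\tfrac14,\quad\sigma=\tfrac18,\quad x^0=0,\quad F(0)=-1,$$

with $\rho$ arbitrary. Thus $\beta_0=1$ and $\epsilon^0=1/(4\mu)$, and every large $\mu$ is allowed in Step 0. By (2.2), $G'_x(x,\epsilon)>0$ wherever $F'(x)\ge0$.

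The first example refutes both Theorem 3.3 and Theorem 3.5 of [7].

**Example 4.1** Let

$$F(x)=\begin{cases}-1+\frac12x,&-2\le x\le0,\\ -1+\frac12x+\frac58x^2-\frac14x^3,&0\le x\le2,\\ \frac12+(x-2)^2,&x\ge2.\end{cases}$$

On $[0,2]$ we have $F'(x)=\frac14(2-x)(1+3x)$. So $F$ is continuously differentiable and nondecreasing on $[-2,\infty)$. Since $H(x)\le x$, we have $\Omega\subset[-\frac32,3]$ however $F$ is extended to the left. Hence Assumptions 1 and 2 hold.

We follow three iterations from $x=0$ with $\beta=1$ and a small parameter $\epsilon\le\epsilon^0$. Asymptotic relations refer to $\epsilon\downarrow0$.

(i) The Newton point is $2$. It is rejected because $H(2)=\frac12>\frac14$. The full smoothing step leads to

$$b=\frac{2}{1+\pi^{-1}\arctan\epsilon},\qquad 2-b\sim\frac{2\epsilon}{\pi}.$$

It satisfies (3.1), whose left side tends to $-\frac38$ and whose right side is $-\frac18$. Since $H(b)\to\frac12$ and $E(b,\epsilon)\to0$, the test (3.2) fails.

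(ii) We have $G^0(b)=F'(b)\sim7\epsilon/(2\pi)$. The Newton point therefore tends to $-\infty$ and is rejected, again because $H(x)\le x$. By (2.2),

$$G'_x(b,\epsilon)\sim\frac{2\epsilon}{3\pi}+\frac{7\epsilon}{2\pi}=\frac{25\epsilon}{6\pi}.$$

So the full smoothing step leads to a point $y(\epsilon)\sim-3\pi/(25\epsilon)$.

Fix $\mu$ so large that, for all $\epsilon\le\epsilon^0$, the decisions above are valid, $y(\epsilon)\le-4$ and $y(\epsilon/2)<y(\epsilon)-1$. By (2.1), $e_\epsilon$ maps $[0,\infty)$ onto itself. For each $\epsilon=2^{-j}\epsilon^0$, $j\ge0$, we can therefore prescribe $F$ at $y=y(\epsilon)$ so that

$$F(y)>y,\qquad e_\epsilon(F(y)-y)=-y.$$

These points are separated, so $F$ has a continuously differentiable extension to $R$ with the prescribed values.

For these $\epsilon$ we have $H(y)=y$ and $G(y,\epsilon)=0$. The full step to $y$ satisfies (3.1), because $G(b,\epsilon)\ge H(b)>0$. The test (3.2) holds at $y$, so the parameters become $|y|$ and $\epsilon/2$.

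(iii) Since $G^0(y)=1$, the Newton point is $0$. It is accepted because $|H(0)|=1\le|y|/4$. The parameters become $1$ and $\epsilon/4$, and the cycle repeats.

Thus Algorithm 1 gives $x^{3j}=0$ for all $j$, while $x^{3j+2}\to-\infty$. Every linear system it meets is nonsingular. Condition (3.6) holds at the accumulation point $0$, since $G^0=F'$ near $0$ and $F'(0)=\frac12$. Yet $H(0)=-1$ and the sequence diverges.

With safeguard (B) alone, the first stage would be restarted forever. Hence (A) cannot be dropped. □

The second example shows that (B) cannot be dropped either.

**Example 4.2** Fix any $\mu$ allowed in Step 0. For $s\in(0,\frac12)$, let $F$ be an increasing, continuously differentiable function with

$$F(0)=-1,\qquad F'(0)=\frac1{1-s},\qquad F(x)=(x-1)^3\ \text{ for }x\ge\tfrac12.$$

Assumptions 1 and 2 hold. Step 1 gives $x^1=1-s$, with $H(x^1)=-s^3$, $\beta_1=s^3$ and $\epsilon^1=s^3\epsilon^0$. The next Newton point has residual $\frac8{27}s^3>\eta\beta_1$ and is rejected.

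Since $x^1-F(x^1)\ge\frac12$, (2.1) gives $E(x^1,\epsilon^1)/s^3\to\infty$ as $s\downarrow0$. For small $s$ we therefore have

$$G(x^1,\epsilon^1)>0>H(x^1).$$

Then $d^1>0$ and $G(\cdot,\epsilon^1)$ is increasing, so no $t>0$ satisfies (3.1). The line search fails, with or without (A). □

If neither kind of failure occurs, most of the claims of [7] can be recovered for the original method.

**Proposition 4.3** *Suppose that Assumptions 1 and 2 hold, that every line search of Algorithm 1 ends, and that its iterates remain in $\Omega$. Then $H(x^k)\to0$. Suppose further that (3.6) holds at an accumulation point $x^*$, and that either $F'$ is Lipschitz near $x^*$ or $x^*$ is the only solution in $\Omega$. Then the conclusions of Theorem 3.4 hold for Algorithm 1.*

**Proof** Assume that the method does not stop. In an infinite stage, all iterates after the first would satisfy (3.5), and so would an accumulation point. Lemma 3.1 excludes this as in the proof of Theorem 3.2. Hence there are infinitely many stages, $\epsilon^k\to0$, and

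$$\delta_k:=\max_{x\in\Omega}\|E(x,\epsilon^k)\|\to0.$$

The $\beta_k$ are bounded, and $\beta_{k+1}\le\max\{\eta\beta_k,\delta_k/\alpha\}$ at the end of each stage. Taking the upper limit over stages gives $\beta_k\to0$. The computation in (3.4) now gives $\|H(x^k)\|\le\beta_k+2\delta_k\to0$.

Let $B$ be a sufficiently small ball as in the proof of Theorem 3.4. Suppose first that $F'$ is Lipschitz near $x^*$. Since $\epsilon^k\le\alpha\beta_k/(2\mu)$, Proposition 2.1 gives $\delta_k^2=o(\beta_k)$, and hence $\|H(x^k)\|^2=o(\beta_k)$. By Lemma 3.3, Step 1 accepts $N(x^k)$ whenever $k$ is large and $x^k\in B$.

Suppose instead that $x^*$ is the only solution in $\Omega$. Then $x^k\to x^*$, so some stage starts in $B$. There $\|H(x^k)\|=\beta_k$, so Step 1 accepts $N(x^k)$ and the next stage also starts in $B$.

In both cases all steps are eventually Newton steps in $B$, and Lemma 3.3 gives the rates. □

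We do not know whether the alternative hypothesis on $F'$ or on uniqueness can be removed from Proposition 4.3. Theorem 3.4, for the safeguarded method, needs neither.
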